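# Sequential Peer Prediction with Near-Optimal Regret: Learning Posted Prices from Patient Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data requester who cannot check answers can still buy effort through peer prediction, but the right bonus depends on accuracies and costs that she does not know. Liu and Chen (2017) learn this bonus from reported labels alone, with regret $\tilde O(T^{3/4})$ over $T$ stages, while keeping truthful threshold play an exact equilibrium for forward-looking workers. Their incentive argument requires non-adaptive exploration. We show how to explore adaptively and keep the equilibrium exact. (1) In their setting, and without their Lipschitz assumption, we obtain regret $O(\sqrt T\log T)$. (2) With six or more workers and a one-sided Lipschitz condition, we obtain regret $\tilde O(T^{2/3})$ without concave costs, uniformly in the low-effort accuracy, which may be that of a random guess. (3) Both rates are optimal in $T$ up to logarithmic factors.

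## 1 Introduction

Crowdsourced labels are usually collected because nobody knows the true ones, so workers cannot be paid for being correct. Peer prediction pays them by comparing their reports with one another (Prelec 2004; Miller, Resnick, and Zeckhauser 2005). The mechanism of Dasgupta and Ghosh (2013) also rewards effort, and scaling its bonus trades label quality against payment.

Liu and Chen (2017) asked how a requester can learn the best scale by posting prices to the same workers repeatedly. Their mechanism is *minimal*: workers report only labels. It has regret $\tilde O(T^{3/4})$ when the cost distribution is concave, the objective is Lipschitz, and the low-effort accuracy $p_L$ has a known lower bound above $1/2$. They left open whether the condition on $p_L$ can be removed.

The obstacle to a better rate is strategic. Workers do not discount the future and would gladly mislead the learner. Liu and Chen prevent this by pricing each half of the crowd with the other half's data, on an exploration schedule fixed in advance. If the schedule adapts, a worker's reports change the experiments run on the other half, and these change his own prices. With continuously distributed costs, even a tiny effect of this kind can move his optimal effort threshold.

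Our contributions are as follows.

1. For concave costs and $2p_L-1\ge\epsilon$, we give a minimal posted-price mechanism with regret $O(\epsilon^{-5/2}\sqrt T\log T)$. Truthful threshold play is an exact equilibrium, and the payment rule is unchanged (Theorem 7).
2. Every mechanism has worst-case regret $\Omega(\min\{\sqrt T/\epsilon,\,T^{2/3}\})$ for small $\epsilon$, even when workers ignore the future (Theorem 8).
3. With at least six workers, a three-fold cross validation gives an exact equilibrium and regret $O(T^{2/3}\log^{2/3}T)$. It needs a one-sided Lipschitz condition, but neither concavity nor $p_L>1/2$ (Theorem 11).

Section 2 sets up the model and Section 3 studies a single stage. Section 4 contains the mechanisms and their guarantees, and Section 5 concludes. Deferred proofs are in the Appendix.

### 1.1 Related work

The closest work is Liu and Chen (2017). We take from it the model, the estimation of accuracy from agreement, and the use of cross validation for incentives. To our knowledge its bound is the best published for this problem. Liu and Chen (2016) additionally ask workers for their costs. Radanovic and Faltings (2018) tune a peer prediction rule with a bandit algorithm. Han et al. (2025) obtain $\tilde O(\sqrt T)$ regret for minimizing the cost of truthful reports, with myopic agents and a warm start that uses ground truth.

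Without forward-looking agents, the rates $\sqrt T$ and $T^{2/3}$ are familiar from pricing (Kleinberg and Leighton 2003). Singla and Wang (2023) obtain $O(\sqrt T\log T)$ for regular distributions. They transfer concavity from quantiles to prices and maintain intervals of near-optimal prices. Our Lemma 3(b) and our search follow this approach, together with successive elimination (Even-Dar, Mannor, and Mansour 2006). Our search must also let two independent copies predict each other's queries. The lower bound uses the uninformative-price argument of Broder and Rusmevichientong (2012).

Results for non-myopic agents commonly rely on discounting (Amin, Rostamizadeh, and Syed 2013; Haghtalab et al. 2022; Zuo 2024) or give approximate incentives (Kanoria and Nazerzadeh 2021). Babaioff, Sharma, and Slivkins (2009) identified a conflict between exact truthfulness and adaptive exploration in auctions. Our Lemma 3(a) is an equilibrium version of the envelope formula (Myerson 1981). Estimating such an integral at a random point is an idea of Archer et al. (2003), developed for bandits by Babaioff, Kleinberg, and Slivkins (2010).

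## 2 Problem Formulation

### 2.1 Formulation and settings

There are a requester and $N\ge4$ workers. True labels $Y\in\{-1,+1\}$ are i.i.d. with mean $\mu\in(-1,1)$. On each task a worker chooses effort $e\in\{H,L\}$ and sees a signal equal to $Y$ with probability $p_e$, where $1/2\le p_L<p_H\le1$. Signals are conditionally independent given $Y$. Write $q_e=2p_e-1$.

Low effort is free. The cost of High effort is i.i.d. across workers and tasks, with c.d.f. $F$ supported in $[0,c_{\max}]$. The workers know $(\mu,p_L,p_H,F)$ and the requester does not. A report $X$ has *quality* $q$ if $\mathbb E[X\mid Y]=qY$.

### 2.2 Reward mechanism

A *batch at price* $B\in[0,\bar B]$ gives $M$ tasks to each member of a group of at least two workers. Different batches use different tasks. For each task $k$ of worker $i$ there is a reference worker $j$ in the group who also labels $k$. There are also two disjoint *penalty sets*, consisting of $d$ other tasks of $i$ and $d$ other tasks of $j$.

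Let $\bar X_i^k,\bar X_j^k$ be the two workers' mean reports on these sets. In $\pm1$ notation, the Dasgupta–Ghosh score is
$$\sigma_i(k)=\tfrac12\big(X_i(k)X_j(k)-\bar X_i^k\bar X_j^k\big)\in[-1,1].$$
Worker $i$ is paid $b+B\sigma_i(k)$ for the task, where $b>0$ is a fixed base payment.

**Task assignment.** Each group uses a fixed assignment rule under which a worker's tasks appear equally often in his penalty sets, hence $d$ times each. For example, give everyone the same $M=2d+1$ tasks, and use the sets $\{k+1,\dots,k+d\}$ and $\{k+d+1,\dots,k+2d\}$ modulo $M$.

### 2.3 Worker model

A worker sees the history, the price and his costs. For each task he then chooses an effort level and a possibly random rule that maps his signal on that task to a report. His utility is payment minus effort cost.

### 2.4 Data requester model

Let $P(q)$ be the probability that a majority vote of $K$ conditionally independent reports of quality $q$ is correct, with ties going to $-1$. Let $q(B)$ be the equilibrium quality at price $B$, defined in Section 3. For a weight $\eta>0$, the requester's objective is
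$$\mathcal U(B)=P(q(B))-\eta KB\,\mathbb E[\sigma_i(k)].$$
As in Liu and Chen (2017), prices are evaluated through this function. Put $\Delta(B)=\sup\mathcal U-\mathcal U(B)$. Then $0\le\Delta\le D:=1+\eta K\bar B$.

### 2.5 Sequential learning setting

The horizon $T\ge2$ is known. At stage $t$, worker $i$ receives $M_i(t)\ge0$ tasks at a single price $B_{i,t}$. The total number of assignments in a stage is positive and bounded independently of $T$. We use the regret of Liu and Chen:
$$R(T)=\mathbb E\sum_{t=1}^T\sum_i\frac{M_i(t)}{\sum_jM_j(t)}\,\Delta(B_{i,t}).\tag{1}$$

## 3 One stage game-theoretic analysis

Set $\gamma=(1-\mu^2)/2$ and $\lambda=\eta K\gamma$. For $x\ge0$, define
$$G(x)=q_L+(q_H-q_L)\,F\big(\gamma(q_H-q_L)x\big).\tag{2}$$

**Lemma 1.** *In a batch at price $B$, suppose a worker's peers report truthfully and use a common cost threshold that yields quality $q$. His expected utility is then at most $M\big(b+\gamma\int_0^{Bq}G\big)$. He attains this by reporting truthfully and exerting High effort exactly when his cost is at most $\gamma(q_H-q_L)Bq$. This response has quality $G(Bq)$.*

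Each solution of $q=G(Bq)$ therefore gives a truthful threshold equilibrium, and larger solutions give higher utility. Let $q(B)$ be the largest solution. By Tarski's fixed point theorem it exists and is nondecreasing in $B$. We call the corresponding strategy *myopic play*. For concave $F$ and $p_L>1/2$, it is the equilibrium used by Liu and Chen. Its utility per task is
$$V(B)=b+\gamma\int_0^{Bq(B)}G(x)\,dx.$$
Under myopic play,
$$\mathbb E[X_i(k)X_j(k)]=q(B)^2,\qquad \mathbb E[X_i(k)]=\mu q(B),\qquad \mathbb E[\sigma_i(k)]=\gamma q(B)^2.\tag{3}$$
In particular, $\mathcal U(B)=P(q(B))-\lambda Bq(B)^2$.

**Lemma 2.** *Let $r=\lfloor(K-1)/2\rfloor$ and $\alpha=K2^{-K}\binom{K-1}{r}$. Let $\iota=1$ for even $K$ and $\iota=0$ for odd $K$. Then*
$$P'(q)=\alpha(1-q^2)^r(1+\iota\mu q).$$
*Moreover, $\mathcal U(B)=P(0)+\Psi(B,q(B),\mu q(B))$ for a polynomial $\Psi$ that depends only on $K$ and $\eta$.*

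From now on we subtract the constant $P(0)$ from $P$ and $\mathcal U$, which changes no regret. Let $L_1$ be a Lipschitz constant of $\Psi$ in each of its last two arguments on $[0,\bar B]\times[0,1]\times[-1,1]$.

**Lemma 3.** *Suppose $F$ is concave and $q_L\ge\epsilon>0$.*

*(a) The equation $q=G(Bq)$ has a unique solution, and*
$$V(B)=b+\frac12\Big(B\,\gamma q(B)^2+\int_0^B\gamma q(z)^2\,dz\Big).\tag{4}$$

*(b) The function $\Delta$ is absolutely continuous, its sublevel sets are intervals, and $\Delta'\le2\lambda/\epsilon$ almost everywhere. If $\Delta\le\delta$ on $[y_1,y_2]$, then almost everywhere on this interval*
$$|\Delta'(B)|\le\frac{2\epsilon^{-3}\delta}{\min\{B-y_1,\;y_2-B\}}.\tag{5}$$

The requester never sees a cost. Yet by (3) and (4), a worker's utility *net of costs* is an affine functional of mean scores, so she can estimate it without bias.

## 4 Sequential Peer Prediction

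### 4.1 Challenges

**Learning without ground truth.** In each batch we record $X_i(k)X_j(k)$, $X_i(k)$ and $\sigma_i(k)$ for one designated worker and task. Given several batches at price $z$, let $\hat m$ and $\hat\nu$ be the averages of the first two quantities. Our estimate of $\mathcal U(z)$ is
$$\hat{\mathcal U}(z)=\Psi\big(z,\sqrt{\max\{\hat m,0\}},\hat\nu\big).\tag{6}$$

**Decoupling incentives under adaptive exploration.** We split the crowd into two groups $g\in\{-1,+1\}$, each of size at least two. Each group has a learner that reads only that group's data and *requests* prices to test. The prices *offered* to group $g$ come from the other learner, and form a larger set that almost always contains these requests.

A request that is missed must still be served, or else one learner would influence the other. We serve it in additional stages, whose value to the workers could reward manipulation. We use (4) to cancel this value exactly in expectation, by adjusting the number of tasks assigned later.

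### 4.2 Mechanism

Suppose $q_L\ge\epsilon$ for a known $\epsilon>0$. Set
$$J=\lceil\log_2T\rceil,\qquad u=\bar B2^{-J},\qquad \Gamma=\{u,2u,\dots,\bar B\},\qquad \Lambda=\lceil608\epsilon^{-3}\rceil.$$
For an interval $I$ with endpoints in $\Gamma$ and a point $y\in I$, let $\operatorname{dist}_I(y)$ be the distance from $y$ to the nearer endpoint, in units of $u$.

We use a net that becomes finer near the endpoints, as in a Whitney decomposition. Let $\operatorname{Net}(I)$ consist of those $z\in I\cap\Gamma$ that, for some $j\in\{0,\dots,J\}$, are multiples of $2^ju$ and satisfy $\operatorname{dist}_I(z)\le3\Lambda2^j$. Directly from the definition,
$$|\operatorname{Net}(I)|\le A:=2(3\Lambda+1)(J+1),\qquad I\subseteq I'\ \Rightarrow\ \operatorname{Net}(I')\cap I\subseteq\operatorname{Net}(I).\tag{7}$$

For $y\in I\cap\Gamma$, let $2^j$ be the largest power of two not exceeding $\max\{1,\operatorname{dist}_I(y)/\Lambda\}$. Let $\pi_I(y)$ be $y$ rounded down to a multiple of $2^ju$. The rounding moves $y$ by at most $2^j-1\le\operatorname{dist}_I(y)/\Lambda$ units. Since $\operatorname{dist}_I(y)<2\Lambda2^j$, we have $\pi_I(y)\in\operatorname{Net}(I)$.

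Finally, for a large enough constant $C_0=C_0(K,\eta,\bar B,b)$, put
$$e_s=D2^{-s},\qquad \bar n=\lceil C_0\epsilon^{-2}\log T\rceil,\qquad n_s=4^s\bar n,\qquad \rho=\frac{b}{20(b+\bar B)}.$$
Let $S\ge0$ be the largest integer with $A\sum_{s=1}^Sn_s\le\rho T$. If $S=0$, post $\bar B$ throughout. Otherwise run Mechanism 1. Unless stated otherwise, each group receives one batch per stage.

---

**Mechanism 1** (`SPP_Settle`)

Set $I^g_s=[u,\bar B]$ for $s\le0$ and both $g$. For levels $s=1,\dots,S$:

1. *Requests.* Write $\pi^g_s=\pi_{I^g_{s-3}}$, and set $Q^g_s=\pi^g_s(I^g_{s-1}\cap\Gamma)$.
2. *Regular stages.* Over $An_s$ stages, offer group $g$ each price in $\operatorname{Net}(I^{-g}_{s-2})$ for $n_s$ stages. Fill any unused stages with the left endpoint of $I^{-g}_{s-2}$.
3. *Twin stages.* For each $g$ and each $z\in Q^g_s\setminus\operatorname{Net}(I^{-g}_{s-2})$, add $n_s$ stages in which **both** groups are offered $z$.
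4. *Samples.* Group $g$'s level-$s$ sample at $z\in Q^g_s$ is its first $n_s$ batches at $z$ in this level. Compute $\hat{\mathcal U}^g_s(z)$ from it by (6).
5. *Update* (for $s<S$). Keep those $y\in I^g_{s-1}\cap\Gamma$ for which $\hat{\mathcal U}^g_s(\pi^g_s(y))$ is within $14e_s$ of its maximum. Let $I^g_s$ be their convex hull.

Then follow subroutine (`Settle`).

---

**Mechanism 2** (`Settle`)

1. *Calibration.* For $n_1$ stages, offer both groups a fresh uniform price $Z_t\in[0,\bar B]$. Writing $\sigma^g_t$ for group $g$'s recorded score at stage $t$, define
$$\hat V^g(B,\sigma)=b+\frac12\Big(B\sigma+\frac{\bar B}{n_1}\sum_{t\text{ calibration}}\mathbf 1(Z_t\le B)\,\sigma^g_t\Big).$$
2. *Final price.* Set $B_g=\min Q^{-g}_S$ and $v_g=\hat V^{-g}(B_g,\bar\sigma)$, where $\bar\sigma$ is the mean score in group $-g$'s level-$S$ sample at $B_g$.
3. *Account.* Let $\chi\in\{0,1\}$ indicate that a twin stage occurred, and let $z_t$ be the price of twin stage $t$. With $w=\lfloor T/4\rfloor$, set
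$$C_g=\sum_{t\text{ twin}}\hat V^{-g}(z_t,\sigma^{-g}_t),\qquad \Phi_g=\chi wv_g-C_g+w\,(b/2-v_g)_+.$$
Round $\Phi_g/b$ at random to a neighboring integer $f_g$, preserving its mean.
4. *Remaining work.* Let $T_1=A\sum_{s=1}^Sn_s+n_1$. Group $g$ is given $T-T_1-\chi w$ batches at price $B_g$ and $f_g$ batches at price $0$.
5. *Schedule.* If $\chi=f_{+1}=f_{-1}=0$, assign one batch per stage. Otherwise split the remaining stages into two halves. Group $+1$ does its batches at $B_{+1}$ in the first half and its batches at price $0$ in the second, each spread evenly. Group $-1$ uses the opposite order.

---

**Lemma 4.** *Whatever the workers report, $f_g\ge0$, no stage is empty, and each group receives $O(1+\bar B/b)$ batches per stage, all at one price.*

*Proof.* Since $S\ge1$, we have $T\ge20$ and $w\ge T/5$. Since $|Q^g_s|\le A$, there are at most $2\rho T$ twin stages. Also $|\hat V^g-b|\le\bar B$, so $|C_g|\le bT/10\le wb/2$.

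If $\chi=1$, then $\Phi_g=w\max\{v_g,b/2\}-C_g$. If $\chi=0$, then $\Phi_g=w(b/2-v_g)_+$. In both cases $0\le\Phi_g\le w(3b/2+\bar B)$.

Since $T_1\le2\rho T\le T/10$, at least $0.8T$ stages remain after calibration. Each group has between $0.65T$ and $T$ batches at its final price, which is enough to occupy its half of these stages. ∎

### 4.3 Equilibrium analysis: workers' side

**Definition 5.** A strategy profile is a Bayesian Nash equilibrium (BNE) if no worker can raise his expected total utility over the $T$ stages by switching to another history-dependent strategy.

**Lemma 6.** *If $F$ is concave and $p_L>1/2$, then myopic play in every batch is a BNE of* (`SPP_Settle`).

*Proof.* Let a worker in group $g$ use any strategy while all others play myopically. By Lemma 1, conditionally on the past, a batch at price $B$ is worth at most $MV(B)$ to him, with equality under myopic play. Let $\mathcal V$ be the sum of $V(\text{price})$ over all batches of group $g$. It suffices to show that $\mathbb E\mathcal V$ does not depend on his strategy. This is clear if $S=0$.

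For $S\ge1$, let $\mathcal V_0$ be the part of $\mathcal V$ from regular and calibration stages, plus $(T-T_1)V(B_g)$. Since $V(0)=b$,
$$\mathcal V=\mathcal V_0+\sum_{t\text{ twin}}V(z_t)-\chi wV(B_g)+bf_g.$$

The occurrence and price of a twin stage are fixed before that stage is played. Likewise, $\chi$ and $B_g$ are fixed at the start of level $S$, before the sample defining $\bar\sigma$ is drawn. By (3), the scores of group $-g$ in these batches have conditional means $\gamma q(z_t)^2$ and $\gamma q(B_g)^2$.

All these prices and indicators are also fixed before calibration. Given any history up to that point, the calibration term in $\hat V^{-g}(B,\cdot)$ has mean $\int_0^B\gamma q^2$. Hence (4) gives
$$\mathbb EC_g=\mathbb E\sum_{t\text{ twin}}V(z_t),\qquad \mathbb E[\chi v_g]=\mathbb E[\chi V(B_g)].$$
Since $\mathbb E[bf_g]=\mathbb E\Phi_g$, it follows that
$$\mathbb E\mathcal V=\mathbb E\big[\mathcal V_0+w(b/2-v_g)_+\big].\tag{8}$$

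Now draw a table in advance. For every level $s$, price $z\in\Gamma$ and index $n$, it contains the outcome of the $n$-th batch that group $-g$ would complete at price $z$ in level $s$. It also contains the calibration prices and group $-g$'s calibration outcomes.

Every request is served, so the level-$s$ sample at $z\in Q^{-g}_s$ always consists of the first $n_s$ entries for $(s,z)$. By induction, every $I^{-g}_s$ and $Q^{-g}_s$ is a function of the table alone. So are $\mathcal V_0$ and $v_g$. Thus (8) does not depend on anything that group $g$ does. ∎

### 4.4 Performance of (`SPP_Settle`)

**Theorem 7.** *Let $N\ge4$, let $F$ be concave, and let $2p_L-1\ge\epsilon$ for a known $\epsilon>0$. Myopic play is a BNE of* (`SPP_Settle`), *and in this equilibrium*
$$R(T)=O\big(\epsilon^{-5/2}\sqrt T\log T\big).$$
*The constant depends only on $K,\eta,\bar B,b$. With probability at least $1-1/T$, there are no twin stages and every worker receives exactly $M$ tasks in every stage.*

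*Proof (sketch; full proof in Appendix D).* With high probability, each interval $I^g_s$ lies between two sublevel sets of $\Delta$. Consequently $Q^g_s\subseteq I^{-g}_{s-2}\subseteq I^g_{s-3}$, and (7) shows that the regular stages serve every request. Every price offered at level $s$ loses $O(e_s)$, so the total loss is $O(Te_S)$. ∎

The dependence on $T$ is optimal up to the logarithm.

**Theorem 8.** *Fix $N,K,\eta,\bar B,c_{\max}$, a constant $L_2>0$, and a bound on the number of assignments per stage. There are $c,\epsilon_0,T_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $T\ge T_0$. For every mechanism there is an instance with concave $F$, $2p_L-1\ge\epsilon$ and $L_2$-Lipschitz $\mathcal U$ on which myopic play gives*
$$R(T)\ge c\min\{\sqrt T/\epsilon,\;T^{2/3}\}.$$
*This holds even if the requester is told $\mu$, $p_L$ and $p_H$.*

### 4.5 Beyond concave costs and informative low effort

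By Theorem 8, no bound that is uniform in $p_L$ can beat $T^{2/3}$. We now attain this rate, up to logarithms, for all $p_L\ge1/2$ and without concavity. We keep only a one-sided form of Liu and Chen's Lipschitz assumption.

**Assumption 9.** $\mathcal U(B')\ge\mathcal U(B)-L_2(B'-B)$ whenever $B\le B'$.

**Estimating small qualities.** The square root in (6) amplifies noise when $q$ is small. But payments are then also small, so a coarser price grid suffices. We let the learner choose the scale.

Fix $\tau\in(0,1)$ with $\alpha(1-\tau^2)^r(1-\tau)\ge\eta K\bar B\tau$. In this section, redefine
$$J=\max\{1,\lceil\tfrac13\log_2(T/\log^2T)\rceil\},\qquad h=2^{-J},\qquad \theta_j=\tau^22^{-j}.$$
Let $\Gamma_j$ be the set of positive multiples of $2^jh\bar B$ in $[0,\bar B]$. An *arm* is a pair $(j,z)$ with $0\le j\le J$ and $z\in\Gamma_j$. A *pull* of this arm consists of $2^j$ stages at price $z$. Pulling every arm once takes $W=(J+1)2^J$ stages.

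With $m=q(z)^2$ and $\nu=\mu q(z)$, define the arm's value as
$$v(j,z)=\Psi\big(z,\sqrt{\max\{m,\theta_j\}},\nu\big)\mp L_1\frac{(\theta_j-m)_+}{\sqrt{\theta_j}}.\tag{9}$$
The sign is $-$ for $j<J$, and $+$ for the single arm $(J,\bar B)$. We estimate $v$ by substituting $\hat m$ and $\hat\nu$.

**Three-fold cross validation.** Identity (4) is no longer available, so we remove a group's influence on its own prices altogether. Split the crowd into three groups of size at least two. Redefine $e_s=(D+4L_1)2^{-s}$, $\bar n=\lceil C_1\log T\rceil$ and $n_s=4^s\bar n$, for a large enough $C_1=C_1(K,\eta,\bar B)$.

---

**Mechanism 3** (`SPP_ThreeFold`)

Let $\mathcal A^g_{-1}=\mathcal A^g_0$ be the set of all arms. Declare all three pairs of groups *linked*. For $s=1,2,\dots$, stopping after stage $T$:

1. *Offers.* Let $g',g''$ be the groups other than $g$. If they are linked, set $O^g_s=\mathcal A^{g'}_{s-2}\cup\mathcal A^{g''}_{s-2}$. Otherwise let $O^g_s$ contain all arms.
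2. *Pulls.* Over $Wn_s$ stages, group $g$ pulls each arm of $O^g_s$ exactly $n_s$ times. Fill any unused stages with the lowest price in $O^g_s$.
3. *Elimination.* For each $g$ that belongs to a linked pair, estimate $v$ on $\mathcal A^g_{s-1}$ from its pulls in this level. Let $\mathcal A^g_s$ consist of the arms within $6e_s$ of the best estimate.
4. *Links.* A linked pair $\{g,g'\}$ stays linked if $\mathcal A^g_s\subseteq\mathcal A^{g'}_{s-1}$ and $\mathcal A^{g'}_s\subseteq\mathcal A^g_{s-1}$. Otherwise its link is broken permanently.

---

**Lemma 10.** *Whatever the workers report, the pulls needed in Step 3 are available. If the other two groups play myopically, the law of group $g$'s price sequence does not depend on the behavior of its members. Hence myopic play is a BNE.*

*Proof.* Suppose $\{g,g'\}$ is linked at the start of level $s$. Then
$$\mathcal A^g_{s-1}\subseteq\mathcal A^{g'}_{s-2}\subseteq O^g_s.$$
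The first inclusion comes from the link. The second holds in both cases of Step 1, so the third group cannot affect it. This proves the first claim.

Draw outcome tables for $g'$ and $g''$ in advance, indexed by level, arm and repetition. While these two groups are linked, each receives all the pulls it needs. Their active sets, and the level at which their link breaks, are therefore functions of their two tables. After a break, $O^g_s$ contains all arms. So the entire price sequence of group $g$ is a function of those tables. Lemma 1, applied to each batch, gives the equilibrium. ∎

**Theorem 11.** *Let $N\ge6$ and $p_L\ge1/2$, and let $F$ be any cost distribution for which Assumption 9 holds. Myopic play is a BNE of* (`SPP_ThreeFold`), *and in this equilibrium*
$$R(T)=O\big(T^{2/3}\log^{2/3}T\big).$$
*The constant depends only on $K,\eta,\bar B,L_2$. The mechanism needs neither $L_2$ nor any bound on $p_L$.*

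## 5 Conclusion

A requester can learn the bonus of a minimal peer prediction mechanism with regret $\tilde O(\sqrt T)$ while truthful threshold play remains an exact equilibrium for fully patient workers. If low effort may be arbitrarily close to guessing, the optimal rate under Assumption 9 is $\tilde\Theta(T^{2/3})$, and six workers suffice to attain it.

The bounds in Theorems 7 and 8 differ by a logarithm and by a power of $\epsilon$, and Theorem 11 does not cover four or five workers. Our guarantees concern the truthful threshold equilibrium. Other equilibria exist, as they do for the one-stage mechanism.

# Appendix

## A Proof of Lemma 1

Condition on the assignment and on worker $i$'s costs, efforts and reporting rules. We have $\mathbb E[X_i(k)X_j(k)]=q\,\mathbb E[X_i(k)Y_k]$. The penalty sets are disjoint, so $\mathbb E[\bar X_i^k\bar X_j^k]=q\mu\,\mathbb E\bar X_i^k$. Each of his tasks lies in $d$ of his penalty sets, so $\sum_k\bar X_i^k=\sum_kX_i(k)$. His expected bonus is therefore
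$$\frac{Bq}{2}\sum_k\mathbb E\big[X_i(k)(Y_k-\mu)\big].$$

The conditional mean of a report given the signal is an affine function of the signal. Its slope $s_k$ lies in $[-1,1]$ and equals $1$ for truthful reporting. Under effort $e$, the $k$-th expectation equals $s_kq_e(1-\mu^2)$.

Put $x=Bq$. A task of cost $c$ then yields at most $b+\max\{\gamma xq_L,\ \gamma xq_H-c\}$, and the stated response attains this. The expectation over $c$ is
$$b+\gamma xq_L+\int_0^{\gamma(q_H-q_L)x}F=b+\gamma\int_0^xG.$$
The quality of the response is $G(x)$ by (2). ∎

## B Proof of Lemma 2

Let $p=(1+q)/2$. We use the identity
$$\frac{d}{dp}\Pr[\operatorname{Bin}(K,p)\ge j]=K\binom{K-1}{j-1}p^{j-1}(1-p)^{K-j}.$$
For $K=2r+1$, take $j=r+1$. For $K=2r+2$, average the cases $j=r+2$ and $j=r+1$ with weights $(1+\mu)/2$ and $(1-\mu)/2$. Since $p(1-p)=(1-q^2)/4$ and $dp/dq=1/2$, both cases give the formula for $P'$.

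The second claim then holds with
$$\Psi(B,q,\nu)=\alpha\int_0^q(1-z^2)^rdz+\iota\alpha\,\frac{\nu}{q}\int_0^qz(1-z^2)^rdz-\frac{\eta KB}{2}(q^2-\nu^2).$$
This is a polynomial because the second integral is divisible by $q$. ∎

## C Proof of Lemma 3

The function $G$ is concave and nondecreasing, is continuous at $0$, and takes values in $[\epsilon,1]$. It is therefore absolutely continuous on bounded intervals. Let $G'$ denote its right derivative on $(0,\infty)$, and put
$$a(x)=G(x)-xG'(x),\qquad \beta(x)=x/G(x).$$
Concavity gives $\epsilon\le G(0)\le a\le G$. Hence $\beta'=a/G^2\in[\epsilon,1/\epsilon]$ almost everywhere, and $\beta$ is a bi-Lipschitz increasing bijection of $[0,\infty)$.

The equation $q=G(Bq)$ holds exactly when $q=G(x)$ with $\beta(x)=B$, and then $x=Bq$. This proves uniqueness.

**(a)** Let $x=Bq(B)$. Changing variables and integrating by parts,
$$\int_0^Bq(z)^2dz=\int_0^xG^2\beta'=\int_0^xa=2\int_0^xG-xG(x).$$
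Since $xG(x)=Bq(B)^2$, identity (4) follows.

**(b)** We have $\mathcal U(\beta(x))=P(G(x))-\lambda xG(x)$. Thus $\Delta$ is absolutely continuous, and almost everywhere
$$\Delta'(\beta(x))=\frac{G^3}{a}\,(\lambda-\psi G'),\qquad\text{where }\ \psi=\frac{P'(G)}{G}-\lambda\beta.$$
By Lemma 2, $P'(q)/q=\alpha(1-q^2)^r(1/q+\iota\mu)$ is nonnegative and nonincreasing on $(0,1]$. So $\psi$ is nonincreasing, and $\varphi:=\lambda-\psi_+G'$ is nondecreasing and at most $\lambda$.

Where $\psi\ge0$, we have $\lambda-\psi G'=\varphi$. Where $\psi<0$, we have $\varphi=\lambda$ and $0\le-\psi G'\le\lambda xG'/G\le\lambda$. Also $G^3/a\in[\epsilon^2,1/\epsilon]$. Regarding $\varphi$ as a function of $B$, we conclude that
$$\Delta'=\omega\varphi\quad\text{almost everywhere, with }\ \epsilon^2\le\omega\le2/\epsilon.$$

It follows that $\Delta'\le2\lambda/\epsilon$. It also follows that $\Delta$ is first nonincreasing and then nondecreasing, so its sublevel sets are intervals.

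Suppose $\Delta\le\delta$ on $[y_1,y_2]$. If $\varphi(B)\ge0$, then
$$\delta\ge\Delta(y_2)-\Delta(B)\ge\epsilon^2\varphi(B)(y_2-B).$$
If $\varphi(B)<0$, then
$$\delta\ge\Delta(y_1)-\Delta(B)\ge\epsilon^2|\varphi(B)|(B-y_1).$$
Together with $|\Delta'|\le2|\varphi|/\epsilon$, these inequalities prove (5). ∎

## D Proof of Theorem 7

The equilibrium claim is Lemma 6. Maximality of $S$ gives $6A\bar n4^S>\rho T$, so
$$Te_S\le D\sqrt{6A\bar nT/\rho}=O\big(\epsilon^{-5/2}\sqrt T\log T\big).$$
It remains to show $R(T)=O(Te_S)+D$ and the claim about workloads. Both are immediate if $S=0$, so let $S\ge1$.

**The good event.** At a price of quality $q\ge\epsilon$, we have
$$\big|\sqrt{\max\{\hat m,0\}}-q\big|\le|\hat m-q^2|/\epsilon.$$
So (6) has error at most $e_s$ whenever $\hat m$ and $\hat\nu$ both have error at most $\xi=\epsilon e_s/(2L_1)$. Each level uses fresh samples. By Hoeffding's inequality, the conditional probability of a larger error is at most $4e^{-n_s\xi^2/2}$, which is at most $T^{-3}$ for $C_0$ large enough.

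Given $B_g$, the estimate $v_g$ has mean $V(B_g)\ge b$. Moreover, $v_g-b$ is half the sum of two averages, each of at least $n_1$ independent terms in $[-\bar B,\bar B]$. Thus $\Pr[v_g<b/2]\le T^{-3}$ for $C_0$ large enough.

There are at most $2AS\le T$ estimates $\hat{\mathcal U}^g_s(z)$. With probability at least $1-1/T$, each has error at most $e_s$, and $v_{+1},v_{-1}\ge b/2$. The complementary event contributes at most $D$ to the regret. We now work on the good event.

**A good grid point.** Let $y^*$ be the smallest point of $\Gamma$ at or above a maximizer of $\mathcal U$. By Lemma 3(b),
$$\Delta(y^*)\le 2\lambda u/\epsilon\le D/(\epsilon T).$$
Since $\epsilon^{-2}4^S\le n_S\le T$, this is at most $e_S$.

**The invariant.** We prove by induction that, for both $g$ and all $s<S$,
$$\{y\in\Gamma:\Delta(y)\le10e_s\}\subseteq I^g_s\subseteq\{y:\Delta(y)\le19e_s\}.\tag{10}$$
This holds for $s\le0$ because $\Delta\le D$. Let $1\le s\le S$, and assume (10) at all earlier indices.

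On $I=I^g_{s-3}$ we have $\Delta\le152e_s$. Take $y\in I^g_{s-1}\cap\Gamma\subseteq I$, and put $\ell=u\operatorname{dist}_I(y)$. If rounding moves $y$, then the segment from $y$ to $\pi^g_s(y)$ has length at most $\ell/\Lambda$ and stays at least $\ell/2$ from both endpoints of $I$. By (5),
$$|\Delta(\pi^g_s(y))-\Delta(y)|\le\frac{\ell}{\Lambda}\cdot\frac{2\epsilon^{-3}\cdot152e_s}{\ell/2}\le e_s.\tag{11}$$
Hence $\hat{\mathcal U}^g_s(\pi^g_s(y))$ is within $2e_s$ of $\mathcal U(y)$.

Suppose $s<S$. A grid point with $\Delta\le10e_s$ lies in $I^g_{s-1}$. Its estimate is within $14e_s$ of the maximum, so it is kept. In particular $y^*$ is kept. Comparison with $y^*$ shows that every kept point has
$$\Delta\le\Delta(y^*)+18e_s\le19e_s.$$
The convex hull obeys the same bound because sublevel sets are intervals. This proves (10).

**All requests are offered.** By (10) and (11), every $z\in Q^g_s$ with $s\le S$ satisfies
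$$\Delta(z)\le19e_{s-1}+e_s=39e_s\le10e_{s-2}.\tag{12}$$
So $z\in I^{-g}_{s-2}$. The endpoints of $I^{-g}_{s-2}$ are grid points with $\Delta\le19e_{s-2}\le10e_{s-3}$, so $I^{-g}_{s-2}\subseteq I^g_{s-3}$. Since $z\in\operatorname{Net}(I^g_{s-3})$, property (7) gives $z\in\operatorname{Net}(I^{-g}_{s-2})$.

There are therefore no twin stages. Since $v_g\ge b/2$, we also have $f_g=0$, and every group receives one batch per stage.

**Summing the regret.** A regular stage of level $s$ loses at most $19e_{s-2}=76e_s$. By (12), a stage at the final prices loses at most $39e_S$. The total loss is at most
$$76\sum_{s=1}^SAn_se_s+n_1D+39Te_S.$$
Here $n_1D=2n_1e_1$, and $\sum_sAn_se_s\le2An_Se_S\le2Te_S$. The total is $O(Te_S)$. ∎

## E Proof of Theorem 8

**Two instances.** Take $\mu=0$, so that $\lambda=\eta K/2$. Set
$$\bar q=2\max\{\epsilon,T^{-1/6}\},\qquad \zeta_*=\frac{1}{48\,\bar q^{3/2}T^{1/4}}\le\frac1{48},\qquad \kappa=\frac{\lambda\bar B}{P'(\bar q)-\lambda\bar B\bar q}.$$
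By the choice of $\epsilon_0$ and $T_0$, we may assume that $\bar q$ is as small as needed. Then $\kappa=\Theta(1)$.

Write $y=B/\bar B-1/2$. For $\zeta\in\{0,\zeta_*\}$, define
$$q_\zeta(B)=\bar q+\kappa\bar q^2\big(y-y^2/2+\zeta(y-4y^3)\big).$$
Both functions are concave and have positive derivative. They take values in $[\bar q/2,2\bar q]$, and they agree at $B=0$ and at $B=\bar B$. Let $q_L\ge\epsilon$ and $q_H$ be these common endpoint values.

Define $G_\zeta(Bq_\zeta(B))=q_\zeta(B)$, and set $G_\zeta=q_H$ beyond $\bar Bq_H$. The derivative of $G_\zeta$ at $Bq_\zeta(B)$ is $1/(B+q_\zeta/q_\zeta')$, which is positive and decreasing. Hence
$$F_\zeta(c)=\frac{G_\zeta\big(2c/(q_H-q_L)\big)-q_L}{q_H-q_L}$$
is a concave c.d.f. supported in $[0,O(\bar q^3)]\subseteq[0,c_{\max}]$. By (2) and Lemma 3(a), its equilibrium quality is $q_\zeta$.

**Separation.** Put $a=\lambda\bar B\bar q^2$. Regard $\mathcal U_\zeta$ as a function of $y$, and let dots denote derivatives in $y$. With $q=q_\zeta$,
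$$\dot{\mathcal U}_\zeta=(P'(q)-2\lambda Bq)\dot q-\lambda\bar Bq^2,$$
$$\ddot{\mathcal U}_\zeta=(P'(q)-2\lambda Bq)\ddot q+(P''(q)-2\lambda B)\dot q^2-4\lambda\bar Bq\dot q.$$
Thus $\dot{\mathcal U}_\zeta(0)=a\zeta$, and
$$\ddot{\mathcal U}_\zeta=-a(1+24\zeta y)+O(\bar q^3)\in[-2a,-a/2].$$
In particular, both objectives are $L_2$-Lipschitz for small $\bar q$.

In the instance $\zeta=0$, we get $\Delta\ge ay^2/4$. This is at least $a\zeta_*^2/256$ when $y>\zeta_*/8$.

In the instance $\zeta=\zeta_*$, the point $y=\zeta_*/2$ improves on $y=0$ by at least $a\zeta_*^2/4$. By concavity, a point $y\le\zeta_*/8$ improves on it by at most $a\zeta_*^2/8$. So $\Delta\ge a\zeta_*^2/8$ when $y\le\zeta_*/8$.

**Information.** Consider a task labeled by $n\le N$ workers with qualities $q_1,\dots,q_n\le2\bar q\le1/2$. A report vector $(x_i)$ has probability
$$2^{-n}\sum_{|E|\text{ even}}\ \prod_{i\in E}q_ix_i\ \ge\ 4^{-N},$$
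where $E$ ranges over subsets of these workers. The derivative of this probability in each $q_i$ is $O(\bar q)$. Also $|q_{\zeta_*}-q_0|\le\kappa\bar q^2\zeta_*|y|$.

Bounding KL divergence by $\chi^2$ divergence, the task contributes $O(\bar q^6\zeta_*^2\sum_iy_i^2)$ to the divergence between the instances, where $y_i$ corresponds to worker $i$'s price.

Let $\mathbb P_0,\mathbb P_*$ be the laws of the requester's observations, and let $R_0,R_*$ be the regrets. Each assignment has weight bounded below by a constant in (1). The chain rule and $\Delta\ge ay^2/4$ therefore give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_*)=O(\bar q^4\zeta_*^2R_0)=O(\bar qR_0/\sqrt T).$$

**Conclusion.** Let $\mathcal E$ be the event that assignments with $y>\zeta_*/8$ have total weight at least $T/2$ in (1). The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that
$$\mathbb P_0(\mathcal E)+\mathbb P_*(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_*)}.$$
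Hence, for constants $c_1,c_2>0$,
$$R_0+R_*\ge\frac{Ta\zeta_*^2}{1024}\,e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_*)}\ge c_1\frac{\sqrt T}{\bar q}\exp\Big(-c_2\frac{\bar qR_0}{\sqrt T}\Big).$$
Either $R_0\ge\sqrt T/\bar q$, or the exponential is at least $e^{-c_2}$. In both cases $\max\{R_0,R_*\}=\Omega(\sqrt T/\bar q)$, which is the claim. ∎

## F Proof of Theorem 11

The equilibrium claim is Lemma 10. Let $v^*$ be the largest value of an arm, and define the *gap* of $(j,z)$ as $v^*-v(j,z)$.

**Values and utilities.** For $m\le\theta$ we have $\sqrt\theta-\sqrt m\le(\theta-m)/\sqrt\theta$. So (9) implies:

- $v(j,z)=\mathcal U(z)$ if $q(z)^2\ge\theta_j$;
- $v(j,z)\le\mathcal U(z)$ if $j<J$;
- $v(J,\bar B)\ge\mathcal U(\bar B)$.

Also $|v(j,z)-\mathcal U(z)|\le2L_1$, so every gap is at most $e_0$.

By Lemma 2 and the choice of $\tau$, the map $q\mapsto P(q)-\lambda B'q^2$ is nondecreasing on $[0,\tau]$ for every $B'\le\bar B$. Since $q(\cdot)$ is nondecreasing,
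$$\mathcal U(B')\ge\mathcal U(B)-\lambda(B'-B)q(B)^2\qquad\text{if }B\le B'\text{ and }q(B')\le\tau.\tag{13}$$

**Some arm has nearly optimal value.** We claim that $v^*\ge\mathcal U(B)-C_2h$ for every $B$, where $C_2=(2\lambda+L_2)\bar B$.

Let $j$ be the least index with $q(B)^2\ge\theta_j$, or let $j=J$ if there is none. Let $z$ be the least point of $\Gamma_j$ with $z\ge B$. Then $v(j,z)\ge\mathcal U(z)$. If $j=0$, the claim follows from Assumption 9.

If $j\ge1$, then $q(B)^2<\theta_{j-1}$. Hence $q(B)<\tau$ and $(z-B)q(B)^2\le2h\bar B$. When $q(z)\le\tau$, inequality (13) proves the claim.

Otherwise, let $z'$ be the first point of $\Gamma_0\cap[B,z]$ with $q(z')>\tau$, and put $B'=\max\{B,z'-h\bar B\}$. Then $q(B')\le\tau$. Assumption 9 and (13) give
$$v(0,z')=\mathcal U(z')\ge\mathcal U(B')-L_2h\bar B\ge\mathcal U(B)-C_2h.$$

**Gaps control regret.** Every arm satisfies
$$\Delta(z)\le v^*-v(j,z)+C_2h.\tag{14}$$
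When $v(j,z)\le\mathcal U(z)$, this follows from the claim just proved. The only other case is the arm $(J,\bar B)$ with $q(\bar B)^2<\theta_J=\tau^2h$. There, (13) gives $\Delta(\bar B)\le\lambda\bar Bh$ directly.

**Estimation.** As a function of $(m,\nu)\in[-1,1]^2$, expression (9) is $L_1/\sqrt{\theta_j}$-Lipschitz in $m$ and $L_1$-Lipschitz in $\nu$. At level $s$, the arm $(j,z)$ is estimated from $2^jn_s$ fresh batches. By Hoeffding's inequality, except with probability $T^{-3}$ its error is at most
$$\frac{2L_1}{\sqrt{\theta_j}}\sqrt{\frac{2\log(4T^3)}{2^jn_s}}=\frac{2L_1}{\tau}\sqrt{\frac{2\log(4T^3)}{n_s}}\le e_s,$$
for $C_1$ large enough. There are at most $3T$ estimates, so failures contribute $O(1)$ to the regret. Assume that none occurs.

**No link breaks.** We show by induction that all pairs stay linked, and that $\mathcal A^g_s$ contains every arm of gap at most $4e_s$ and no arm of gap above $8e_s$. This holds for $s\le0$.

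At level $s$, an arm of gap at most $4e_s$ is active. Its estimate is within $6e_s$ of the best estimate, so it survives. In particular a best arm survives, and comparison with it shows that every survivor has gap at most $8e_s$. Since $8e_s=4e_{s-1}$, we get $\mathcal A^g_s\subseteq\mathcal A^{g'}_{s-1}$ for all $g,g'$. So all links persist.

**Summing the regret.** Every arm offered at level $s$ has gap at most $8e_{s-2}=32e_s$. By (14), each stage of that level loses at most $32e_s+C_2h$.

Let $S$ be the last level begun. If $S\ge2$, then $W\bar n4^{S-1}\le T$, and the terms $32e_s$ sum to $O(W\bar n2^S)=O(\sqrt{W\bar nT})$. If $S=1$, then $T\le4W\bar n$ and the same bound holds. Since $W\bar n=O(h^{-1}\log^2T)$ and $h=\Theta(T^{-1/3}\log^{2/3}T)$,
$$R(T)=O\big(Th+\sqrt{T/h}\,\log T\big)=O\big(T^{2/3}\log^{2/3}T\big).\qquad∎$$
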